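# Sharp separation thresholds for quantile-based clustering in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** $K$-quantiles clustering is consistent in fixed dimension, and its population version finds mixture components whose separation tends to infinity. We determine the separation it needs when the number of variables $p$ grows faster than the sample size $n$. The results concern the global optimum of the version with variable-wise quantile levels and scales. The data form a fixed number $K$ of classes of comparable size, obtained by shifting i.i.d. light-tailed noise that satisfies regularity conditions. A uniform expansion of the objective shows that every large cluster is charged $\gamma p$, for an explicit $\gamma>0$ depending only on the noise. For classes equally spaced along one variable, the critical spacing is $\exp\{((K-1)\gamma+o(1))p/n\}$. Below it, all but boundedly many observations end up in one cluster. For $K=2$ this is the worst case over all class centres. For asymmetric Laplace noise, where the method is maximum likelihood, $\gamma=1/2$ and the other clusters are singletons. In the same model, $K$-means recovers two classes at any distance of larger order than $(p/n)^{1/4}$.

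## 1 Introduction

This paper gives sharp lower bounds for the $K$-quantiles clustering method of Hennig, Viroli and Anderlucci (2019), henceforth HVA. The method represents clusters by variable-wise quantiles, and it learns a quantile level and a scale for every variable. It was proposed with high-dimensional data in mind.

HVA prove two theorems, both for fixed $p$. The estimated parameters converge to a population functional, and this functional separates mixture components that are sufficiently far apart. One would like to combine the two into a guarantee for $p\gg n$, with a separation that grows moderately with $p$. We show that no such guarantee exists. Even under the method's own model, with independent asymmetric Laplace variables, a distance of $\exp\{(1-\epsilon)(K-1)p/(2n)\}$ between classes can leave the optimum with $K-1$ singletons and one cluster containing everything else. For $K=2$, a distance of $\exp\{(1+\epsilon)p/(2n)\}$ always suffices in this model.

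The cause is that a singleton overfits more than a large cluster. Under the model, fitting a barycenter to one observation gains one unit of expected log-likelihood per variable, whereas fitting it to many gains half a unit. The inequality holds for every noise distribution that meets our assumptions, because it is the second-order condition for the optimal quantile level. Meanwhile, the estimated scale makes the contribution of an informative variable only logarithmic in its separation.

The bias is of the kind found by Neyman and Scott (1948), and its large-cluster limit is the correction of Akaike (1973) and Takeuchi (1976). Several other failures of clustering are related.

- Bryant and Williamson (1978) show that classification likelihood gives inconsistent parameter estimates in fixed dimension.
- Blanchard, Jaffe and Zhivotovskiy (2025) trace the inconsistency of $K$-means under heavy tails to very small clusters, and use balance constraints as a remedy.
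- Chandra, Canale and Dunson (2023) show that Bayesian mixture posteriors can concentrate on trivial partitions as $p\to\infty$ with $n$ fixed.
- Lederman et al. (2026) show that almost all partitions can be fixed points of Lloyd's algorithm in high dimensions.

The failure studied here affects the global optimum for a correctly specified $K$, with light tails and growing $n$. To our knowledge, neither this failure nor a high-dimensional recovery threshold has been established for $K$-quantiles before.

Section 2 fixes the method and the model. Section 3 studies the dependence of overfitting on cluster size, and Section 4 derives the thresholds. Section 5 compares them with $K$-means, and Section 6 concludes. All proofs are in the Appendix.

## 2 $K$-quantiles and the fixed partition model

Write $\rho_\theta(u)=u(\theta-1_{[u<0]})$ for the quantile discrepancy. For a clustering $C:\{1,\ldots,n\}\to\{1,\ldots,K\}$ with cluster sizes $n_1,\ldots,n_K$, let

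$$
V(C)=\inf\Big\{\sum_{i=1}^n\sum_{j=1}^p\lambda_j\rho_{\theta_j}(x_{ij}-\xi_{C(i)j})-n\sum_{j=1}^p\log\lambda_j\theta_j(1-\theta_j)\Big\}.
$$

The infimum is over $\xi_{kj}\in\mathbb R$, $\theta_j\in(0,1)$ and $0<\lambda_j\le\lambda^+$. The choice $\lambda^+=\infty$ gives Definition 1 of HVA (their version VS), and a fixed $\lambda^+<\infty$ gives the version in their theorems. Both are covered here. Let $\hat C$ be any minimizer of $V$.

The data are

$$
x_{ij}=\mu_{z(i)j}+\varepsilon_{ij},
$$

where $z(i)\in\{1,\ldots,K\}$ is the true class of observation $i$. The labels and the centres $\boldsymbol\mu_1,\ldots,\boldsymbol\mu_K\in\mathbb R^p$ are nonrandom and may depend on $n$. Let $w_l$ be the proportion of class $l$. For noise with distribution function $F$ and quantile function $q$, put

$$
L(\theta)=E\rho_\theta(\varepsilon-q(\theta)),\qquad S(\theta)=\frac{L(\theta)}{\theta(1-\theta)}.
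$$

We assume the following throughout.

**A1** $K\ge2$ is fixed, $n\to\infty$, $p/n\to\infty$, and all $w_l\ge w_0$ for a fixed $w_0>0$.

**A2** The $\varepsilon_{ij}$ are i.i.d. with a fixed density $f$ that is bounded, continuous and positive on $\mathbb R$. Also $Ee^{a|\varepsilon|}<\infty$ for some $a>0$.

**A3** $S$ has a unique minimizer $\theta_0$, with $S''(\theta_0)>0$ and $\lambda_0:=1/L(\theta_0)<\lambda^+$.

A3 says that the best asymmetric Laplace approximation to the noise is unique, nondegenerate and inside the parameter space. Write $q_0=q(\theta_0)$, $f_0=f(q_0)$ and $S_0=S(\theta_0)$. If $\lambda^+=\infty$, scale equivariance allows each variable to be multiplied by its own positive constant without changing $\hat C$.

It is convenient to treat the variables separately. For a positive function $\ell$ on $(0,1)$, define

$$
\Psi(\ell)=\inf_{\theta\in(0,1),\ 0<\lambda\le\lambda^+}\{\lambda\ell(\theta)-\log\lambda\theta(1-\theta)\}.
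$$

Then $V(C)=n\sum_j\Psi(\ell_{Cj})$, where

$$
\ell_{Cj}(\theta)=\frac1n\sum_k\min_\xi\sum_{C(i)=k}\rho_\theta(x_{ij}-\xi).
$$

Define $\bar\ell_{Cj}$ in the same way, with each summand replaced by its expectation before minimizing. Then $\bar\ell_{Cj}\ge L$, and the information lost by $C$ is

$$
\Lambda(C)=n\sum_{j=1}^p\{\Psi(\bar\ell_{Cj})-\Psi(L)\}\ge0 .
$$

We have $\Lambda(z)=0$, and splitting a cluster cannot increase $\Lambda$. Let $\Lambda_*$ be its value when all observations form one cluster. For asymmetric Laplace noise, $\Lambda(C)$ is the Kullback–Leibler divergence from the law of the data to the model with partition $C$.

## 3 The price of a large cluster

The expected log-likelihood gained by fitting one barycenter coordinate to $m$ observations of pure noise is

$$
\omega(m)=\lambda_0\Big\{mL(\theta_0)-E\min_\xi\sum_{i=1}^m\rho_{\theta_0}(\varepsilon_i-\xi)\Big\},\qquad\omega(0)=0 .
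$$

**Proposition 1.** *Assume A2 and A3.*

*(a) $\omega(1)=1$, and as $m\to\infty$,*

$$
\omega(m)\to\omega_\infty:=\frac1{2f_0S_0}=1-\frac{\theta_0(1-\theta_0)S''(\theta_0)}{2S_0}<1 .
$$

*(b) If $\theta_0=1/2$, or if the noise is asymmetric Laplace, then $\omega(m)<1$ for all $m\ge2$.*

*(c) A2 and A3 hold for asymmetric Laplace and for Gaussian noise whenever $\lambda^+>\lambda_0$. In these cases $\omega_\infty=1/2$ and $\omega_\infty=\pi/4$, respectively.*

The proof is in Appendix A.1. By (a), $\omega$ attains its maximum $\omega^*$ on a finite set $\mathcal M$ of positive integers, and

$$
\gamma:=\omega^*-\omega_\infty>0 .
$$

For asymmetric Laplace noise of any skewness, $\mathcal M=\{1\}$ and $\gamma=1/2$. For Gaussian noise, $\mathcal M=\{1\}$ and $\gamma=1-\pi/4$.

The optimization over $\theta$ is what determines the direction of the inequality in (a). With $\theta$ fixed at $1/2$, the corresponding limit would be $1/\{4f(q(\frac12))E|\varepsilon-q(\frac12)|\}$, which can be arbitrarily large. For squared loss, the gain does not depend on $m\ge1$ at all.

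## 4 Separation theory

The basic result approximates the objective simultaneously for all $K^n$ clusterings, including those with very small clusters. It places no restriction on the centres.

**Theorem 1.** *Under A1–A3 there is a random variable $V_0$, not depending on $C$, such that*

$$
\max_C\Big|V(C)-V_0-\Lambda(C)+p\sum_{k=1}^K\omega(n_k)\Big|=o_P(p+\Lambda_*).
$$

The proof is in Appendix A.2.

Thus keeping a cluster large, rather than spending it on a few observations, costs $\gamma p$. To describe the consequence, let $\mathcal P$ be a partition of the set of classes into $|\mathcal P|$ blocks. Let $\Lambda(\mathcal P)$ be the value of $\Lambda$ for the clustering that merges the classes in each block.

**Theorem 2.** *Assume A1–A3. Suppose that $\Lambda(\mathcal P)/p\to b(\mathcal P)<\infty$ for every $\mathcal P$, and that*

$$
b(\mathcal P)+\gamma|\mathcal P|
$$

*has a unique minimizer $\mathcal P^*$. Then, with probability tending to one, exactly $K-|\mathcal P^*|$ clusters of $\hat C$ have sizes in $\mathcal M$. The other clusters agree with the blocks of $\mathcal P^*$ up to $o_P(n)$ observations.*

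The proof is in Appendix A.3.

Although $K$ is prescribed, the method in effect selects a number of clusters, with a penalty proportional to $p$. We say that $\hat C$ *recovers* the classes if, after relabelling, it misclassifies $o_P(n)$ observations. We say that it *collapses* if, with probability tending to one, $K-1$ clusters have sizes in $\mathcal M$. For two classes, write $\Delta=\|\boldsymbol\mu_1-\boldsymbol\mu_2\|_2$.

**Theorem 3.** *Assume A1–A3 and $K=2$.*

*(a) $\hat C$ collapses if $\limsup\Lambda_*/p<\gamma$, and recovers the classes if $\liminf\Lambda_*/p>\gamma$.*

*(b) If $\max_j|\mu_{1j}-\mu_{2j}|\to0$, then $\Lambda_*=(1+o(1))\lambda_0f_0w_1w_2\,n\Delta^2/2$. Hence the threshold in (a) is at*

$$
\Delta^2=\frac{2\gamma}{\lambda_0f_0w_1w_2}\,\frac pn .
$$

*(c) Suppose $V$ is minimized subject to $n_1,n_2\ge m_n$, where $m_n\to\infty$ and $m_n\le w_0n$. Then the classes are recovered whenever $\liminf\Lambda_*/p>0$.*

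For two equal classes, the threshold in (b) is $\Delta^2=(8-2\pi)p/n$ for standard Gaussian noise and $\Delta^2=4p/n$ for the Laplace density $e^{-|x|}/2$. Part (c) shows that the threshold is caused by the small clusters.

The requirement is far more severe when the separation is concentrated in one variable.

**Theorem 4.** *Assume A1–A3.*

*(a) Let $\boldsymbol\mu_l=(l\Delta,0,\ldots,0)$ for $l=1,\ldots,K$, with $\Delta\ge1$ and $(n/p)\log\Delta\to b<\infty$. Then $\hat C$ collapses if $b<(K-1)\gamma$, and recovers the classes if $b>(K-1)\gamma$.*

*(b) For $K=2$ and arbitrary centres, $\hat C$ recovers the classes whenever $\liminf(n/p)\log\Delta>\gamma$.*

Theorems 3 and 4 are proved in Appendix A.4.

Any recovery guarantee for $K$-quantiles that is stated in terms of the smallest distance between classes must therefore require a distance of at least $\exp\{((K-1)\gamma-o(1))p/n\}$. For two classes this exponent is exact. The lower bound also holds for i.i.d. samples from a mixture with fixed positive weights, the setting of HVA's theorems, by conditioning on the labels.

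## 5 Comparison with $K$-means

The thresholds reflect the method rather than the difficulty of the problem. For two Gaussian classes, the optimal exact recovery threshold was found by Ndaoud (2022), and is of order $\Delta^2\asymp\log n+\sqrt{(p/n)\log n}$. The following standard type of bound is included to cover the same noise distributions as Section 4.

**Proposition 2.** *Assume A1, A2 and $K=2$. If $\Delta^2/\sqrt{p/n}\to\infty$, every global minimizer of the $K$-means objective recovers the classes.*

The proof is in Appendix A.5.

For example, take $p=n^2$, asymmetric Laplace noise, and two classes that differ in one variable. $K$-means succeeds once $\Delta/n^{1/4}\to\infty$. The maximum likelihood clustering, which is $K$-quantiles, returns a singleton and its complement even for $\Delta=e^{0.49n}$.

$K$-means benefits here from the variables having a common scale. Theorem 3(b) shows that a polynomial gap remains when the separation is spread thinly over many variables: $K$-quantiles then needs $\Delta^2$ of order $p/n$, against $\sqrt{p/n}$.

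## 6 Conclusion

Under A1–A3, the guarantees of HVA extend to $p\gg n$ only at the price of a worst-case separation exponential in $p/n$. Bounding the scale parameters by a constant above $\lambda_0$ does not change this. A lower bound on the cluster sizes removes the threshold at $\gamma p$ for two classes, although we have not determined the separation that the constrained method needs.

The results concern the objective function, and a greedy algorithm may stop at a local optimum that is closer to the truth. We have not treated dependent variables, heavy-tailed or one-sided noise, or the versions with a common quantile level or without scaling. For $K>2$, Theorem 4(a) is sharp for the stated centres, but we have not proved that these centres are the worst case.

## References

Akaike, H. (1973). Information theory and an extension of the maximum likelihood principle. *Second International Symposium on Information Theory*, 267–281.

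Blanchard, M., A. Q. Jaffe and N. Zhivotovskiy (2025). Consistency and inconsistency in $k$-means clustering. arXiv:2507.06226.

Bobkov, S. and M. Madiman (2011). The entropy per coordinate of a random vector is highly constrained under convexity conditions. *IEEE Trans. Inform. Theory* 57, 4940–4954.

Bryant, P. and J. A. Williamson (1978). Asymptotic behaviour of classification maximum likelihood estimates. *Biometrika* 65, 273–281.

Chandra, N. K., A. Canale and D. B. Dunson (2023). Escaping the curse of dimensionality in Bayesian model-based clustering. *J. Mach. Learn. Res.* 24. arXiv:2006.02700.

Chen, B. B. and G. M. Pan (2012). Convergence of the largest eigenvalue of normalized sample covariance matrices when $p$ and $n$ both tend to infinity with their ratio converging to zero. *Bernoulli* 18, 1405–1420.

Hennig, C., C. Viroli and L. Anderlucci (2019). Quantile-based clustering. *Electron. J. Statist.* 13, 4849–4883. arXiv:1806.10403.

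Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. *Ann. Statist.* 26, 755–770.

Lederman, R. R., D. Silva-Sánchez, Z. Chen, G. Mordant, A. Balanov and T. Bendory (2026). The catastrophic failure of the $k$-means algorithm in high dimensions, and how Hartigan's algorithm avoids it. arXiv:2602.09936.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18, 1269–1283.

Ndaoud, M. (2022). Sharp optimal recovery in the two component Gaussian mixture model. *Ann. Statist.* 50, 2096–2126.

Neyman, J. and E. L. Scott (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16, 1–32.

Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. *Econometric Theory* 7, 186–199.

Sampford, M. R. (1953). Some inequalities on Mill's ratio and related functions. *Ann. Math. Statist.* 24, 130–132.

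Takeuchi, K. (1976). Distribution of information statistics and criteria for adequacy of models. *Mathematical Sciences* 153, 12–18 (in Japanese).

## A Appendix: Proofs of propositions and theorems

### A.1 Proof of Proposition 1

**(a)** Clearly $\omega(1)=\lambda_0L(\theta_0)=1$. The convergence $\omega(m)\to1/(2f_0S_0)$ is shown in Lemma 4 below, independently of this proposition.

We have $L'(\theta)=E\varepsilon-q(\theta)$, so $L''(\theta_0)=-1/f_0$. Differentiating $L=\theta(1-\theta)S$ twice and using $S'(\theta_0)=0$ gives

$$
1/f_0=2S_0-\theta_0(1-\theta_0)S''(\theta_0).
$$

This is the second expression for $\omega_\infty$.

**(b)** First let $\theta_0=1/2$. Put $g_v(u)=\min\{(1-v)u,\ v(1-u)\}$. For any distribution function $H$ with finite mean,

$$
\min_\xi\int\rho_v(x-\xi)\,dH(x)=\min_\xi\Big\{(1-v)\int_{-\infty}^\xi H+v\int_\xi^\infty(1-H)\Big\}=\int g_v(H(y))\,dy .
$$

Apply this to the empirical distribution function to obtain

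$$
h_m:=\frac1mE\min_\xi\sum_{i=1}^m\rho_{1/2}(\varepsilon_i-\xi)=\int\beta(F(y))\,dy ,
$$

where $\beta(u)=Eg_{1/2}(N/m)$ with $N\sim\mathrm{Bin}(m,u)$.

As the Bernstein polynomial of a concave function, $\beta$ is concave. It vanishes at $0$ and $1$, so $\beta(u)=\int_0^1g_v(u)(-\beta''(v))\,dv$. For $m\ge2$ it is not identically zero. Now use $L(v)>S_0v(1-v)$ for $v\ne1/2$, and $\int_0^1 g_v=v(1-v)/2$:

$$
h_m=\int_0^1L(v)(-\beta''(v))\,dv>2S_0\int_0^1\beta=\frac{2S_0}{m+1}\sum_{k=0}^mg_{1/2}(k/m)=\frac{S_0\lfloor m^2/4\rfloor}{m(m+1)} .
$$

Since $\lfloor m^2/4\rfloor\ge(m^2-1)/4$ and $S_0=4/\lambda_0$, we get $\lambda_0mh_m>m-1$. Hence $\omega(m)<1$.

Next let $f(x)\propto\exp\{-\lambda_0\rho_{\theta_0}(x-q_0)\}$. Given the differences $y_i=\varepsilon_i-\varepsilon_1$, the density of $\varepsilon_1$ is proportional to $e^{-\psi}$, where

$$
\psi(u)=\lambda_0\sum_{i=1}^m\rho_{\theta_0}(y_i+u-q_0).
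$$

If $u_0$ minimizes $\psi$, then $\omega(m)=E\{\psi(\varepsilon_1)-\psi(u_0)\}$. We use the entropy bound for log-concave densities (see Bobkov and Madiman, 2011) in a strict form.

Convexity gives $\psi(u)-\psi(u_0)\le(u-u_0)\psi'(u)$. For $m\ge2$, almost surely $\psi$ has a kink other than $u_0$, so the inequality is strict on a half-line. Integration by parts gives $\int(u-u_0)\psi'e^{-\psi}=\int e^{-\psi}$. Hence $\omega(m)<1$.

**(c)** A2 is clear. The quantity $1+\log S(\theta)$ is the smallest cross-entropy from $f$ to an asymmetric Laplace density of level $\theta$. If $f$ belongs to this family, Gibbs' inequality shows that the minimum is attained only at its true parameters. Then $f_0=\lambda_0\theta_0(1-\theta_0)=1/S_0$, so $\omega_\infty=1/2$.

For the standard Gaussian, $L(\Phi(x))=\varphi(x)$. Thus $S(\Phi(x))=h(x)+h(-x)$ with $h=\varphi/(1-\Phi)$. This function is strictly convex (Sampford, 1953), so $\theta_0=1/2$ is the unique minimizer and $\omega_\infty=1/(8\varphi(0)^2)=\pi/4$.

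In both cases, $S''(\theta_0)>0$ follows from the identity in (a). ∎

### A.2 Proof of Theorem 1

The idea is to control the error in one variable by an exponential moment that is uniform over clusterings and centres, and to compute its mean for weakly informative variables. Summing over the variables then gives enough concentration for a union bound over all clusterings.

Fix one variable and drop the index $j$. After a translation, $\min_l\mu_l=0$. Put $d=\max_l\mu_l$. Let $\ell_0$ be the curve $\ell_C$ computed from the pure noise $\varepsilon_1,\ldots,\varepsilon_n$, treated as one cluster. Define

$$
I_C=\Psi(\bar\ell_C)-\Psi(L),\qquad Y_C=n\{\Psi(\ell_C)-\Psi(\ell_0)-I_C\},
$$

and write $I_*$ for $I_C$ in the case of a single cluster. In this subsection $\|\cdot\|$ is the supremum norm. Positive constants $c$ and $B$ may change from line to line, but never depend on $n$, $C$ or the centres.

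#### Properties of $\Psi$

All our curves are concave and, almost surely for $n>K$, positive on $(0,1)$. For such a curve, $\ell(\theta)/\theta$ is nonincreasing and $\ell(\theta)/(1-\theta)$ is nondecreasing.

The functional $\Psi$ is concave and nondecreasing. Minimizing over $\lambda$ gives

$$
\Psi(\ell)\ge1+\log\inf_\theta\frac{\ell(\theta)}{\theta(1-\theta)}. \tag{1}
$$

Equality holds if the infimum is attained at a $\theta$ with $1/\ell(\theta)\le\lambda^+$. In particular, $\Psi(L)=1+\log S_0$. Also

$$
\log\ell(\tfrac12)\le\Psi(\ell)\le3+\log\{\ell(\tfrac12)+1/\lambda^+\}. \tag{2}
$$

The lower bound follows from (1) and concavity. For the upper bound, take $\theta=1/2$ and $1/\lambda=\ell(\frac12)+1/\lambda^+$.

**Lemma 1.** *For every $\eta>0$ there is $\delta>0$ such that the following hold for positive concave curves.*

*(a) If $\bar\ell\ge L$ and $\|\ell-\bar\ell\|\le\delta$, then $|\Psi(\ell)-\Psi(\bar\ell)|\le\eta$.*

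*(b) If $\|\ell_1-L\|,\|\ell_2-L\|\le\delta$, then $\Psi(\ell_1)-\Psi(\ell_2)=\lambda'(\ell_1-\ell_2)(\theta')$ for some $\theta',\lambda'$ with $|\theta'-\theta_0|,|\lambda'-\lambda_0|\le\eta$.*

*Proof.* (a) Let $\Psi_\tau$ be the infimum restricted to $\theta\in[\tau,1-\tau]$. For $\theta<\tau$, replacing $(\theta,\lambda)$ by $(\tau,\lambda\theta/\tau)$ increases the objective by at most $-\log(1-\tau)$. The other endpoint is symmetric. Hence

$$
0\le\Psi_\tau-\Psi\le-\log(1-\tau).
$$

Replacing $\lambda$ by $\lambda/r$ shows that $\Psi_\tau(r\ell)\le\Psi_\tau(\ell)+\log r$ for $r\ge1$. On $[\tau,1-\tau]$, the ratio $\ell/\bar\ell$ is within $\delta/\min_{[\tau,1-\tau]}L$ of $1$. Choose first $\tau$ and then $\delta$ small.

(b) As $\theta\to0$, we have $L(\theta)/\theta\ge E(\varepsilon-q(\theta))_+\to\infty$, and similarly at $1$. Choose $\tau$ so that $L(\tau)/\tau$ and $L(1-\tau)/\tau$ exceed $S_0+1$, and $\tau<\theta_0<1-\tau$.

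For small $\delta$, the function $\ell_i(\theta)/\{\theta(1-\theta)\}$ exceeds $S_0+1/2$ outside $[\tau,1-\tau]$, by the monotonicity noted above. Inside this interval it is uniformly close to $S$. Its minimum is therefore attained at some $\theta_i$ close to $\theta_0$, and equality holds in (1). Consequently,

$$
\log\frac{\ell_1(\theta_1)}{\ell_2(\theta_1)}\le\Psi(\ell_1)-\Psi(\ell_2)\le\log\frac{\ell_1(\theta_2)}{\ell_2(\theta_2)} .
$$

By continuity, the middle term equals $\log\ell_1(\theta')-\log\ell_2(\theta')$ for some $\theta'$ between $\theta_1$ and $\theta_2$. Now apply the mean value theorem to the logarithm. ∎

#### The population term

Let $n_{kl}$ be the number of observations in cluster $k$ and class $l$. Define

$$
e_\theta(u)=\int_0^u\{F(q(\theta)+v)-\theta\}\,dv=E\rho_\theta(\varepsilon-q(\theta)-u)-L(\theta).
$$

Then

$$
n(\bar\ell_C-L)(\theta)=\sum_k\min_t\sum_ln_{kl}\,e_\theta(t-\mu_l). \tag{3}
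$$

The minima are attained in $[0,d]$, and $\|\bar\ell_C-L\|\le d$.

Fix a compact interval $J\subset(0,1)$ with $\theta_0$ in its interior. By A2 and convexity, there is $c_J>0$ with

$$
e_\theta(u)\ge c_J\min(u^2,|u|)\qquad(\theta\in J,\ u\in\mathbb R). \tag{4}
$$

Put $Q_k=\min_t\sum_ln_{kl}(t-\mu_l)^2$ and $Q_C=\sum_kQ_k\le nd^2$.

**Lemma 2.** *(a) $I_*\ge c\min(d^2,1)$.*

*(b) Uniformly in $n$ and $C$, we have $n(\bar\ell_C-L)(\theta)=(1+o(1))f_0Q_C/2$ as $(\theta,d)\to(\theta_0,0)$, and $nI_C=(1+o(1))\lambda_0f_0Q_C/2$ as $d\to0$.*

*(c) $I_C\le\log(1+d)+B$. If one cluster contains the whole classes $l$ and $l'$, then $I_C\ge\log|\mu_l-\mu_{l'}|-B$.*

*Proof.* (a) Every $t$ is at distance at least $d/2$ from some $\mu_l$. For a single cluster, (3) and (4) therefore give $\bar\ell_C\ge L+c\min(d^2,1)$ on $J$. Outside $J$ we have $S\ge S_0+c$. Apply (1).

(b) As $(\theta,u)\to(\theta_0,0)$, we have $e_\theta(u)=(1+o(1))f_0u^2/2$. Use (3), and then Lemma 1(b).

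(c) We always have $\bar\ell_C(\frac12)\le L(\frac12)+d$. In the stated case, the triangle inequality gives $\bar\ell_C(\frac12)\ge w_0|\mu_l-\mu_{l'}|/2$. Apply (2). ∎

#### The random term

**Lemma 3.** *Let $s=n\min(d^2,1)$. For every $\eta\in(0,1)$ there are $a,B>0$ such that, for all large $n$, all centres and all $C$,*

$$
E\exp\{a(|Y_C|-\eta s)_+\}\le B .
$$

*Proof.* We use the following consequence of the Cauchy–Schwarz and Jensen inequalities twice.

**(H)** If $X\ge0$, $Ee^{a_0X}\le e^{Bm}$ and $P(\Omega)\le B'e^{-cm}$, then $E(e^{aX}1_\Omega)\le\sqrt{B'}$ for $0<a\le\frac12a_0\min(1,c/B)$.

A *cell* is a nonempty intersection $A$ of a cluster and a class. There are at most $K^2$ cells. Define

$$
G_A(y)=\sum_{i\in A}\{1_{[\varepsilon_i\le y]}-F(y)\},\qquad W=\frac1n\sum_A\int|G_A(y)|\,dy .
$$

Since $\rho_\theta$ is 1-Lipschitz, $\|\ell_C-\bar\ell_C\|\le W$ and $\|\ell_0-L\|\le W$.

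*Step 1: $W$ is small.* For $R\ge0$,

$$
\int|G_A|\le2R\|G_A\|+\sum_{i\in A}\{(|\varepsilon_i|-R)_++E(|\varepsilon|-R)_+\}. \tag{5}
$$

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that

$$
P(\|G_A\|>x)\le2e^{-2x^2/|A|}. \tag{6}
$$

Given $\delta>0$, choose $R$ with $E(|\varepsilon|-R)_+\le\delta/4$. Then (5), (6) and Chernoff's bound give $P(W>\delta)\le Be^{-cn}$, with constants depending on $\delta$.

*Step 2: large values of $W$ can be ignored.* Let $h=\ell_C(\frac12)$. We have $\bar\ell_C(\frac12)\ge L(\frac12)$ and $|h-\bar\ell_C(\frac12)|\le W$. So (2) gives

$$
|\Psi(\ell_C)-\Psi(\bar\ell_C)|\le B(1+W)+\log_+(1/h).
$$

For large $n$ there are $r=\lceil n/3\rceil$ disjoint pairs $(i,i')$, each lying within a cluster. Then $h\ge(6r)^{-1}\sum_{\rm pairs}|x_i-x_{i'}|$. Because $y\mapsto\log_+(1/y)$ is convex and nonincreasing,

$$
n\log_+(1/h)\le n\log6+3\sum_{\rm pairs}\log_+(1/|x_i-x_{i'}|).
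$$

The differences $x_i-x_{i'}$ are independent and have densities bounded by $\|f\|$. The terms of this sum therefore have a bounded exponential moment of order $1/2$, whatever the centres.

Moreover, $nW\le\sum_i(|\varepsilon_i|+E|\varepsilon|)$ by (5) with $R=0$. The same reasoning applies to $\Psi(\ell_0)-\Psi(L)$. Hölder's inequality now gives $Ee^{a_0|Y_C|}\le e^{Bn}$ for some $a_0>0$. By (H) and Step 1, it is enough to prove the lemma on the event $W\le\delta$, for a fixed $\delta>0$ of our choice.

*Step 3: a bound for each cell.* For a cell $A$ of size $m$, set

$$
D_A=\sup_{\theta\in J,\ u\in\mathbb R}\Big\{\Big|\int_0^uG_A(q(\theta)+v)\,dv\Big|-\eta\,m\,e_\theta(u)\Big\}\ge0 .
$$

If $\|G_A\|\le\eta c_Jm$, then (4) gives $D_A\le\|G_A\|^2/(4\eta c_Jm)$. By (6), this bound has an exponential moment that is bounded uniformly in $m$.

The complementary event has probability at most $2e^{-2\eta^2c_J^2m}$. On it, use $D_A\le\sum_{i\in A}(|\varepsilon_i|+E|\varepsilon|)$ and (H). It follows that $D=\sum_AD_A$ satisfies $Ee^{aD}\le B$, with constants depending on $\eta$.

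*Step 4: the bound on $Y_C$.* Let $T(\theta)=\sum_i\rho_\theta(\varepsilon_i-q(\theta))$. Write $G_{kl}$ for $G_A$ on the cell of cluster $k$ and class $l$, with $G_{kl}=0$ if that cell is empty. Integrating the derivative of $\rho_\theta$, as in Knight (1998), gives

$$
n\ell_C(\theta)=T(\theta)+\sum_k\min_tZ_k(\theta,t), \tag{7}
$$

where

$$
Z_k(\theta,t)=\sum_l\Big\{n_{kl}e_\theta(t-\mu_l)+\int_0^{t-\mu_l}G_{kl}(q(\theta)+v)\,dv\Big\}.
$$

By the definition of $D_A$ and (3), on $J$ we have

$$
|n\ell_C-T-n(\bar\ell_C-L)|\le\eta\,n(\bar\ell_C-L)+D .
$$

Similarly, $T-D\le n\ell_0\le T$ on $J$.

Suppose that $d,W\le\delta_1$, where $\delta_1\le1$ is sufficiently small. Lemma 1(b) yields

$$
Y_C=\lambda'\,n(\ell_C-\ell_0)(\theta')-nI_C, \tag{8}
$$

with $(\theta',\lambda')$ as close to $(\theta_0,\lambda_0)$ as we wish. The preceding bounds and Lemma 2(b) then give

$$
|Y_C|\le B_0\eta\,nd^2+4\lambda_0D,
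$$

where $B_0$ depends only on $F$.

If instead $d>\delta_1$, Lemma 1(a) provides $\delta_2>0$ such that $|Y_C|\le\eta n\delta_1^2\le\eta s$ on the event $W\le\delta_2$. Take $\delta=\min(\delta_1,\delta_2)$ in Step 2, and rescale $\eta$. ∎

**Lemma 4.** *We have $\omega(m)\to\omega_\infty=1/(2f_0S_0)$. For every $M<\infty$, uniformly over $C$ and over centres with $nd^2\le M$,*

$$
EY_C=\omega_\infty-\sum_k\omega(n_k)+o(1).
$$

*Proof.* Take any sequence of clusterings and centres with $nd^2\le M$. Passing to a subsequence, we may assume that each $n_k$ is either constant or tends to infinity.

Since $d\to0$ and $W\to0$ in probability, there is a nonrandom sequence $\eta_n\to0$ such that (8) holds with $|\theta'-\theta_0|,|\lambda'-\lambda_0|\le\eta_n$, with probability tending to one. We claim that, uniformly for $|\theta-\theta_0|\le\eta_n$,

$$
\min_tZ_k(\theta,t)=f_0Q_k/2+U_k+o_P(1). \tag{9}
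$$

Here $U_k$ has bounded second moment, and $-\lambda_0EU_k$ equals $\omega(n_k)$ for a constant size and $\omega_\infty$ for a growing size.

If $n_k$ is constant, then $Q_k\to0$. By continuity, (9) holds with

$$
U_k=\min_\xi\sum_{C(i)=k}\rho_{\theta_0}(\varepsilon_i-\xi)-\sum_{C(i)=k}\rho_{\theta_0}(\varepsilon_i-q_0).
$$

Now let $m=n_k\to\infty$, so that $d\le\sqrt{M/m}$. For any $\epsilon_n\to0$,

$$
\sup_{|y-q_0|\le\epsilon_n}|G_{kl}(y)-G_{kl}(q_0)|=o_P(\sqrt m).
$$

This follows from Donsker's theorem along subsequences where $n_{kl}\to\infty$, and is trivial where $n_{kl}$ is bounded. Thus, for each fixed $R$, uniformly for $|t|\le R/\sqrt m$ and $|\theta-\theta_0|\le\eta_n$,

$$
Z_k(\theta,t)=\sum_l\{n_{kl}f_0(t-\mu_l)^2/2+(t-\mu_l)G_{kl}(q_0)\}+o_P(1).
$$

The quadratic on the right has second derivative $mf_0$, and its minimizer is $O_P(m^{-1/2})$. Since $Z_k$ is convex in $t$, the two minima differ by $o_P(1)$. This is the convexity argument of Pollard (1991).

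Completing the square, with $\bar\mu=\sum_ln_{kl}\mu_l/m$, gives (9) with

$$
U_k=\sum_l(\bar\mu-\mu_l)G_{kl}(q_0)-\frac{\{\sum_lG_{kl}(q_0)\}^2}{2mf_0}.
$$

The first term has mean zero and variance at most $Q_k\le M$. The subtracted term has bounded second moment and mean $\theta_0(1-\theta_0)/(2f_0)=\omega_\infty/\lambda_0$. This proves the claim.

Apply (9) to one cluster of pure noise, with $\theta=\theta_0$. There $0\le-\min_tZ_k\le D$, so Step 3 gives uniform integrability. Hence $\omega(m)\to\omega_\infty$.

Let $U_0$ be the variable in (9) for the pure-noise cluster of size $n$. Equations (7)–(9) and Lemma 2(b) give

$$
Y_C=\lambda_0\Big(\sum_kU_k-U_0\Big)+o_P(1).
$$

By Lemma 3, $Y_C$ is uniformly integrable, so we may take expectations. ∎

#### Summation over the variables

Restore the index $j$, and put $V_0=n\sum_j\Psi(\ell_{0j})+p\,\omega_\infty$. The quantity inside the absolute value in Theorem 1 is

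$$
\sum_{j=1}^p\Big\{Y_{Cj}-\omega_\infty+\sum_k\omega(n_k)\Big\}. \tag{10}
$$

Fix $\eta\in(0,1)$ and $M>0$, and let $H=\{j:s_j>M\}$. By Lemma 2(a), $\sum_js_j\le\Lambda_*/c$, so $|H|\le\Lambda_*/(cM)$.

Use Lemma 3, independence of the variables, Markov's inequality and a union bound over the $K^n$ clusterings. With probability at least $1-2^{-n}$, all $C$ satisfy

$$
\sum_{j\in H}|Y_{Cj}|\le\eta\Lambda_*/c+a^{-1}\{|H|\log B+n\log(2K)\}.
$$

The $\omega$-terms in (10) with $j\in H$ contribute $O(|H|)$, since $\omega$ is bounded.

For $j\notin H$ and $n>M$, we have $nd_j^2\le M$. Lemma 3 gives $Ee^{a|Y_{Cj}|}\le Be^{aM}$. By Bernstein's inequality and another union bound,

$$
P\Big(\max_C\Big|\sum_{j\notin H}(Y_{Cj}-EY_{Cj})\Big|>\eta p\Big)\le2K^ne^{-c'p}\to0,
$$

where $c'>0$ depends on $\eta$ and $M$, and we used $p/n\to\infty$. By Lemma 4, the means of the terms in (10) with $j\notin H$ sum to at most $\eta p$ in absolute value, for large $n$.

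With probability tending to one, (10) is therefore bounded in absolute value, for all $C$, by

$$
2\eta p+\eta\Lambda_*/c+B_\eta(\Lambda_*/M+n),
$$

where $B_\eta$ does not depend on $M$. Choose $\eta$ small and then $M$ large, and recall that $n=o(p)$. ∎

### A.3 Proof of Theorem 2

The idea is that splitting a class between clusters is no better than assigning the whole class at random.

Let $a_{kl}=n_{kl}/(nw_l)$ be the fraction of class $l$ in cluster $k$. Each $\bar\ell_{Cj}(\theta)$ is a concave function of the matrix $(a_{kl})$. Since $\Psi$ is concave and nondecreasing, $\Lambda$ is also concave in this matrix.

Draw labels $\kappa(1),\ldots,\kappa(K)$ independently, with $P(\kappa(l)=k)=a_{kl}$. Let $\mathcal P_\kappa$ group the classes with equal labels. Jensen's inequality gives

$$
\Lambda(C)\ge E\,\Lambda(\mathcal P_\kappa). \tag{11}
$$

Set

$$
\Gamma(C)=\Lambda(C)/p+\sum_k\{\omega^*-\omega(n_k)\},\qquad b^*=b(\mathcal P^*)+\gamma|\mathcal P^*| .
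$$

Start from $\mathcal P^*$ and split off $K-|\mathcal P^*|$ clusters with sizes in $\mathcal M$. This shows that $\min_C\Gamma(C)\le b^*+o(1)$. Since $\Lambda_*=O(p)$, Theorem 1 gives $\Gamma(\hat C)\le b^*+o_P(1)$. It therefore suffices to prove the conclusion for every nonrandom sequence with $\Gamma(C)\le b^*+o(1)$.

Pass to a subsequence along which $(a_{kl})$ converges, $r$ cluster sizes tend to infinity, and the other sizes are constant. Draw $\kappa$ from the limiting matrix. It uses only the $r$ growing clusters, so $|\mathcal P_\kappa|\le r$. By (11),

$$
b^*\ge E\,b(\mathcal P_\kappa)+\gamma r+\sum_{n_k\text{ constant}}\{\omega^*-\omega(n_k)\}\ge E\{b(\mathcal P_\kappa)+\gamma|\mathcal P_\kappa|\}\ge b^* .
$$

Equality holds throughout. Hence all constant sizes lie in $\mathcal M$, $\mathcal P_\kappa=\mathcal P^*$ almost surely, and $r=|\mathcal P^*|$.

By independence, the labels of classes in different blocks of $\mathcal P^*$ have disjoint supports. There are $r$ blocks and only $r$ available labels, so each block has a single label. The limiting matrix is thus the indicator matrix of $\mathcal P^*$, up to relabelling. Every subsequence has a further subsequence with these properties, which proves the theorem. ∎

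### A.4 Proof of Theorems 3 and 4

**Theorem 3.** For $K=2$, inequality (11) reads

$$
\Lambda(C)\ge(a_{11}a_{12}+a_{21}a_{22})\Lambda_* .
$$

Consequently, $\Lambda(\hat C)=o_P(\Lambda_*)$ with $\Lambda_*>0$ implies recovery.

For (a), pass to a subsequence with $\Lambda_*/p\to b\in[0,\infty]$. If $b<\infty$, Theorem 2 compares $b+\gamma$ with $2\gamma$ and gives the result. If $b=\infty$, compare $\hat C$ with $z$ in Theorem 1. This gives $\Lambda(\hat C)\le O(p)+o_P(\Lambda_*)=o_P(\Lambda_*)$.

Part (b) follows from Lemma 2(b), since a single cluster has $Q_C=nw_1w_2d_j^2$ in variable $j$.

In (c), the true clustering $z$ is admissible, and $\sum_k\omega(n_k)=2\omega_\infty+o(1)$ uniformly over admissible clusterings. By Theorem 1, the constrained minimizer has $\Lambda=o_P(p+\Lambda_*)=o_P(\Lambda_*)$. ∎

**Theorem 4.** (a) Only the first variable contributes to $\Lambda$. By Lemma 2(c), $\Lambda(\mathcal P)=n\log\Delta+O(n)$ for every $\mathcal P$ that merges at least two classes. The criterion in Theorem 2 is therefore $b+\gamma|\mathcal P|$ for these partitions, and $K\gamma$ for the partition that merges none. Its unique minimizer is the one-block partition if $b<(K-1)\gamma$, and the true partition if $b>(K-1)\gamma$.

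(b) Here $\Delta\to\infty$. If some $d_j\ge\Delta/\log\Delta$, Lemma 2(c) gives

$$
\Lambda_*/n\ge\log\Delta-\log\log\Delta-B .
$$

Otherwise, Lemma 2(a) gives, for large $n$,

$$
\Lambda_*/n\ge c\sum_j\min(d_j^2,1)\ge c\,\frac{\Delta^2}{(\Delta/\log\Delta)^2}=c\log^2\Delta .
$$

In either case $\Lambda_*\ge(1-o(1))\,n\log\Delta$, and Theorem 3(a) applies. ∎

### A.5 Proof of Proposition 2

By translation and common rescaling, assume that the noise has mean $0$ and variance $1$, and that $\boldsymbol\mu_2=0$. The data matrix is $X=u\boldsymbol\mu_1^t+N$, where $u$ is the indicator vector of class 1 and $N$ is the $n\times p$ noise matrix.

Let $\Pi_C$ be the orthogonal projection onto the span of the cluster indicators. $K$-means maximizes

$$
\operatorname{tr}(\Pi_CXX^t)=\Delta^2\|\Pi_Cu\|_2^2+2u^t\Pi_CN\boldsymbol\mu_1+\operatorname{tr}(\Pi_CNN^t).
$$

The middle term is at most $2\sqrt n\|N\boldsymbol\mu_1\|_2=O_P(n\Delta)$ in absolute value, uniformly in $C$.

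Chen and Pan (2012) prove the following for standardized i.i.d. entries with finite fourth moment: if $n\to\infty$ and $p/n\to\infty$, the largest eigenvalue of $(NN^t-pI)/(2\sqrt{np})$ tends to $1$ almost surely. Thus the last term is at most $2p+O_P(\sqrt{np})$, uniformly in $C$. For $C=z$ it equals $2p+O_P(\sqrt p)$, by Chebyshev's inequality.

Comparing an optimal $C$ with $z$ gives

$$
\sum_{k:\,n_k>0}\frac{n_{k1}n_{k2}}{n_k}=\|u-\Pi_Cu\|_2^2=O_P\Big(\frac n\Delta+\frac{\sqrt{np}}{\Delta^2}\Big)=o_P(n).
$$

The left side is at least $\frac12\sum_k\min(n_{k1},n_{k2})$. Since both classes have at least $w_0n$ members, the classes are recovered. ∎
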